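# Optimal concentration inequalities for innovations of any order of inhomogeneous Neyman–Scott point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study innovations of inhomogeneous Neyman–Scott point processes with bounded test functions. We first obtain the best possible Bernstein form of the inequality of Coeurjolly and Reynaud-Bouret: the leading term involves the exact variance, the term in $t^{3/4}$ disappears, and none of the numerical constants can be lowered. Assuming that mean cluster sizes are bounded, we then treat innovations of any order $m$, which are centered sums over $m$-tuples of points. The leading term is again exact. The remainder is optimal in the worst case, jointly in its parameters and at all sufficiently high confidence levels, up to a factor depending only on $m$. No decay of the dispersal kernel is required. For bounded intensities and localized test functions, we deduce an almost sure rate of iterated logarithm order along arbitrary increasing windows.

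*Keywords:* Spatial point processes; Bernstein's inequality; U-statistics; Cumulants; Almost sure convergence rate.

## 1. Introduction

Neyman–Scott point processes (NSPP) are standard models for clustered spatial data, see Møller and Waagepetersen (2004). An unobserved Poisson process of mothers is drawn, and each mother scatters a Poisson cluster of observed points. Inference for such a process $\mathbf X$, with intensity $\rho_{\mathbf X}$ and observed in a window $W$, relies on the innovations (Baddeley et al., 2005)

$$I_W(\mathbf X;\varphi)=\sum_{u\in\mathbf X\cap W}\varphi(u)-\int_W\varphi(u)\rho_{\mathbf X}(u)\,du .$$

Estimating the clustering itself, for instance through Ripley's $K$-function, calls for similar centered sums over pairs or $m$-tuples of points. We call these innovations of order $m$.

For bounded $\varphi$, Coeurjolly and Reynaud-Bouret (2019) applied the Poisson inequality of Reynaud-Bouret (2003) at both levels of the model and obtained

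$$\mathrm P\Big(I_W(\mathbf X;\varphi)\ge a_1\sqrt{2t}+a_2(2t)^{3/4}+a_3\frac t3\Big)\le3e^{-t},\tag{1}$$

with explicit $a_1,a_2,a_3$. Khabou and Torrisi (2025) later derived Bernstein-type bounds for Poisson cluster processes from cumulant estimates. Both results concern order one, and neither identifies the best constants.

At higher orders, most of the literature deals with Poisson processes, see Bachmann and Reitzner (2018), Schulte and Thäle (2023), Bonnet and Gusakova (2024) and Adamczak and Kutek (2024). Fenzl (2019) allows dependent points, under fast decay of correlations. The closest in method is the work of Schulte and Thäle, who bound cumulants through the diagram formula. Their criterion asks that diagram integrals grow at most geometrically with the order of the cumulant. For the Poisson process of clusters this generally fails, since cluster sizes are unbounded.

This paper improves (1) in two ways. Write $\sigma^2$ for the variance of the innovation. At order one, under the assumptions of (1), we obtain the threshold $\sigma\sqrt{2t}+\beta t$ with the best possible constants in $\beta$. That some $\beta$ works is a standard consequence of Chernoff's method, so the contribution here is to find the optimal one. At every order $m$, for bounded $\varphi$ and bounded mean cluster sizes, we obtain the threshold $\sigma\sqrt{2t}$ plus a remainder, and we prove a matching worst-case lower bound. For $m\ge2$, a finite-range test function and a bounded intensity, this remainder does not depend on the window and grows like $(t/\log\log t)^m$. Neither a mixing condition nor a lower bound on $\sigma$ is needed.

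Section 2 sets out the model. The inequalities and their optimality are proved in Section 3. Section 4 uses them to improve the almost sure rate $\sqrt{|W_n|\log|W_n|}$ of Coeurjolly and Reynaud-Bouret (2019) to $\sqrt{|W_n|\log\log|W_n|}$.

## 2. NSPP and their innovations

Let $\mathbf C$ be a Poisson process on $\mathbb R^d$ with locally integrable intensity $\rho_{\mathbf C}$. Let $\ell\ge0$ be locally integrable, and let $k(u,\cdot)$ be a probability density for each $u$. The inhomogeneous NSPP $\mathbf X$ is the Cox process driven by $\ell(u)\sum_{c\in\mathbf C}k(u,c)$. Its intensity is $\rho_{\mathbf X}(u)=\ell(u)\int k(u,c)\rho_{\mathbf C}(c)\,dc$.

We fix a bounded Borel set $W$ with $\int_W\rho_{\mathbf X}<\infty$ and set

$$\mu_c(du)=\mathbf 1_W(u)\ell(u)k(u,c)\,du,\qquad\psi(h)(c)=\int h\,d\mu_c .$$

Thus $\int\psi(h)\rho_{\mathbf C}=\int_Wh\rho_{\mathbf X}$. The offspring in $W$ of a mother $c$ form a Poisson process with intensity measure $\mu_c$. By the marking theorem, the nonempty clusters form a Poisson process $\eta$ on the space of finite nonempty configurations $\xi$ in $W$. Its intensity measure is the finite measure

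$$Q(d\xi)=\mathbf 1(\xi\ne\emptyset)\int\mathrm{Poisson}(\mu_c)(d\xi)\,\rho_{\mathbf C}(c)\,dc ,$$

and $\mathbf X\cap W$ is the superposition of the clusters of $\eta$. We write $|\xi|$ for the number of points of $\xi$. If $\|\psi(1)\|_\infty\le M$, Mecke's formula within a cluster gives, for $h\ge0$ and $\lambda\ge0$,

$$\int\sum_{v\in\xi}h(v)\,e^{\lambda|\xi|}\,Q(d\xi)\le e^{\lambda+M(e^\lambda-1)}\int_Wh\rho_{\mathbf X}.\tag{2}$$

For $m\ge1$ and a bounded symmetric measurable $\varphi:W^m\to\mathbb R$, the innovation of order $m$ is

$$I^{(m)}_W(\mathbf X;\varphi)=U-\mathrm EU,\qquad U=\sum^{\ne}_{u_1,\dots,u_m\in\mathbf X\cap W}\varphi(u_1,\dots,u_m),$$

where the sum is over tuples of distinct points. By Campbell's theorem, $I_W^{(1)}=I_W$.

Our lower bounds use the following *cube model*. The window is a disjoint union of unit cubes $S_i$. We take $\ell=M$, $k(u,\cdot)=\mathbf 1_{S_i}$ for $u\in S_i$, and $\rho_{\mathbf C}=n_i$ on $S_i$. The cubes are then independent. The cube $S_i$ contains a Poisson$(n_i)$ number of mothers, each with a Poisson$(M)$ number of offspring, uniform in $S_i$.

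## 3. Main results

We begin with order one. Define

$$\alpha=\sup_{y>0}\frac1{\sqrt{2y}}\Big(1-\frac y{e^y-1}\Big).$$

Numerically, $\alpha\approx0.3472$. The choice $y=5/2$ shows that $3\alpha>1.04$. Also $\alpha\le1/2$, because the bracket is at most $\min(1,y/2)$.

**Theorem 1.** *Let $\mathbf X$ be an inhomogeneous NSPP and let $\varphi$ be bounded and measurable. Set*

$$\sigma^2=\operatorname{Var}I_W(\mathbf X;\varphi)=\int_W\varphi^2\rho_{\mathbf X}+\int_{\mathbb R^d}\psi(\varphi)^2\rho_{\mathbf C},$$

$$\beta=\tfrac13\|\varphi\|_\infty+\tfrac13\|\psi(\varphi)\|_\infty+\alpha\sqrt{\|\psi(\varphi^2)\|_\infty},$$

*and assume $\sigma>0$ and $\beta<\infty$.*

*(i) For every $t>0$,*

$$\mathrm P\big(I_W(\mathbf X;\varphi)\ge\sigma\sqrt{2t}+\beta t\big)\le e^{-t}.\tag{3}$$

*(ii) Suppose that (3) holds for all $\mathbf X,W,\varphi,t$ when the coefficients $\frac13,\frac13,\alpha$ in $\beta$ are replaced by $c_1,c_2,c_3\ge0$ and $e^{-t}$ by $De^{-t}$. Then $c_1\ge\frac13$, $c_2\ge\frac13$, $c_3\ge\alpha$ and $D\ge1$. No inequality of this form holds with $c_0\sigma$ in place of $\sigma$ if $c_0<1$.*

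*Proof.* **Step 1: an elementary inequality.** We claim that for $a\in\mathbb R$ and $y\ge0$,

$$\Big(1-\frac{|a|}3-\alpha\sqrt{2y}\Big)\big(e^{a+y}-1-a\big)\le\frac{a^2}2+y.\tag{4}$$

The second factor equals $(e^a-1-a)+e^a(e^y-1)$. It is nonnegative and does not decrease when $a$ is replaced by $|a|$. We may therefore assume $a\ge0$ and, by continuity, $y>0$.

Put $\delta=\alpha\sqrt{2y}$ and $\omega=y/(e^y-1)$. For $n\ge3$, the coefficient of $a^n$ on the left of (4) is $e^y(1-\delta-n/3)/n!\le0$. Hence the right side minus the left side is at least $(e^y-1)(p_0-p_1a+p_2a^2)$, where

$$p_0=\omega-1+\delta,\qquad p_1=\frac23-\delta,\qquad p_2=\frac{\delta\omega}{2y}+\frac\delta2-\frac16 .$$

By the definition of $\alpha$, $p_0\ge0$. If $\delta\ge2/3$, then $p_1\le0\le p_2$ and (4) follows.

Otherwise put $x=\sqrt{y/2}$. Then $\delta=2\alpha x\ge1.04\cdot2x/3$, so that $x<1$, $y<2$ and $0<p_1\le\frac23(1-x)$. The Bernoulli expansion of $\omega$ gives

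$$\omega\ge1-\frac y2+\frac{y^2}{12}-\frac{y^4}{720}\ge1-\frac y2+\frac{y^2}{13}.$$

Consequently

$$p_0\ge\frac{2x}3\Big(1.04-\frac{3x}2+\frac{6x^3}{13}\Big),\qquad p_2\ge\frac{1.04-x+x^2}{6x}>0 .$$

The bracket equals $(1-x)^2(1+x/2)+0.04-x^3/26$. Since $1-x^3\ge(1-x)^2(1+2x)$, it is at least $(1-x)^2(1.04+0.58x)$. The tangent bound $x^3\ge0.27x-0.054$ yields

$$(1.04+0.58x)(1.04-x+x^2)\ge1.05-0.29x+0.46x^2>1 .$$

Thus $4p_0p_2\ge\frac49(1-x)^2\ge p_1^2$, which proves (4).

**Step 2: proof of (i).** Conditioning on $\mathbf C$ gives

$$\log\mathrm Ee^{\lambda I_W}=\int\Big(\exp\psi(e^{\lambda\varphi}-1)-1-\lambda\psi(\varphi)\Big)\rho_{\mathbf C}.\tag{5}$$

Let $0<\lambda<1/\beta$ and $p=1-\lambda\|\varphi\|_\infty/3\in(0,1]$. Recall that $e^z-1-z\le z^2/(2(1-|z|/3))$ for $|z|<3$. It follows that $\psi(e^{\lambda\varphi}-1)\le a+y$, with $a=\lambda\psi(\varphi)$ and $y=\lambda^2\psi(\varphi^2)/(2p)$. Moreover,

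$$\frac{a^2}2+y\le\frac{\lambda^2}{2p}\big(\psi(\varphi)^2+\psi(\varphi^2)\big),\qquad p\Big(1-\frac{|a|}3-\alpha\sqrt{2y}\Big)\ge1-\beta\lambda .$$

By (4), the quantity (5) is at most $\sigma^2\lambda^2/(2(1-\beta\lambda))$. For $x=\sigma\sqrt{2t}+\beta t$ and $\lambda=(\beta+\sigma/\sqrt{2t})^{-1}$, we have

$$\lambda x-\frac{\sigma^2\lambda^2}{2(1-\beta\lambda)}=t,\qquad\lambda x\le2t.\tag{6}$$

Markov's inequality gives (3).

**Step 3: proof of (ii).** Take the cube model with one cube and $n_1=n\in\mathbb N$. Then $I_W$ is a sum of $n$ i.i.d. centered variables, with variance $v$ and an everywhere finite log-Laplace transform $K$. The coefficient $\beta'$ of $t$ in the assumed inequality does not depend on $n$. Letting $n\to\infty$ and then $t\to\infty$, the central limit theorem excludes $c_0<1$.

Now take $t=n\tau$. Cramér's theorem shows that the Legendre transform of $K$ satisfies $K^*(\sqrt{2v\tau}+\beta'\tau)\ge\tau$ for all $\tau>0$. By duality, $K(\lambda)\le v\lambda^2/(2(1-\beta'\lambda))$ whenever $\lambda>0$ and $\beta'\lambda<1$. Hence

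$$\beta'\ge\frac1\lambda\Big(1-\frac{v\lambda^2}{2K(\lambda)}\Big)\qquad\text{for all }\lambda>0.\tag{7}$$

As $\lambda\to0$ this gives $\beta'\ge K'''(0)/(3v)$. For $\varphi=1$, that inequality reads

$$c_1+c_2M+c_3\sqrt M\ge\frac{1+3M+M^2}{3(1+M)} .$$

The limits $M\to0$ and $M\to\infty$ give $c_1\ge1/3$ and $c_2\ge1/3$.

Next let $\varphi=\pm M^{-1/2}$ on the two halves of the cube. Then $v=1$ and $\beta'=c_1M^{-1/2}+c_3$, while $K(\lambda)\to e^{\lambda^2/2}-1$ as $M\to\infty$. So (7) gives $c_3\ge\alpha$.

Finally, take $\varphi=-1$ and let $t\to0$. We obtain $D\ge\mathrm P(I_W>0)\ge e^{-n_1}$, where $n_1>0$ is now arbitrary. $\square$

**Remark 2.** Let $v_1,v_2$ be the two terms of $\sigma^2$. The constants in (1) are $a_1=\sqrt{v_1}+\sqrt{v_2}$ and $a_3=\|\varphi\|_\infty+\|\psi(\varphi)\|_\infty+\sqrt{6\|\psi(\varphi^2)\|_\infty}$. Theorem 1 replaces $a_1$ by $\sqrt{v_1+v_2}$, $a_2$ by $0$, $\sqrt6$ by $3\alpha\approx1.04$, and the prefactor $3$ by $1$. The lower tail follows by considering $-\varphi$.

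We turn to an arbitrary order $m$. Given $b>0$ and $A\ge M\ge1$, we say that **(H)** holds if $\|\psi(1)\|_\infty\le M$ and there is a measurable $g:W^2\to[0,1]$ such that

$$|\varphi(u_1,\dots,u_m)|\le b\prod_{i=2}^mg(u_1,u_i),\qquad\sup_{u\in W}\int_Wg(u,v)\rho_{\mathbf X}(v)\,dv\le A .$$

So $M$ bounds the mean cluster size, and $A$ bounds the mean number of points that interact with a given location. Every bounded $\varphi$ is covered, by taking $g=1$. Define

$$L(t)=\log\Big(1+\frac1M\log\Big(e+\frac{Mt}A\Big)\Big),\qquad R(t)=MA^{m-1}t+\Big(\frac t{L(t)}\Big)^m .$$

**Theorem 3.** *For each $m\ge1$ there are positive constants $C_m,C_m',t_m$, depending only on $m$, with the following properties.*

*(i) Let $\mathbf X$ be an inhomogeneous NSPP and $\varphi$ a symmetric measurable function such that (H) holds. Let $\sigma^2=\operatorname{Var}I_W^{(m)}(\mathbf X;\varphi)$. Then for every $t>0$,*

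$$\mathrm P\Big(|I^{(m)}_W(\mathbf X;\varphi)|\ge\sigma\sqrt{2t}+C_m\,b\,R(t)\Big)\le3e^{-t}.\tag{8}$$

*(ii) For all $b>0$, $A\ge M\ge1$ and $t\ge t_m$, there are $\mathbf X$, $W$ and $\varphi$ as in (i) such that*

$$\mathrm P\Big(I^{(m)}_W(\mathbf X;\varphi)\ge\sigma\sqrt{2t}+C_m'\,b\,R(t)\Big)>3e^{-t}.$$

*Proof.* By scaling we take $b=1$, and in (i) we may assume $\sigma>0$. The letter $C$ denotes positive constants depending only on $m$. Write $I=I_W^{(m)}(\mathbf X;\varphi)$ and $\nu=A/M\ge1$.

The function $L$ is increasing. By concavity of the logarithm,

$$L(t)\ge\frac1{2M},\qquad L(\nu)\le\frac2M,\qquad L(xt)\le(1+\log x)L(t)\quad(x\ge1).\tag{9}$$

Since $1+\log x\le2\sqrt x$, we deduce that

$$\frac{s^{m-1}}{L(s)^m}\le2^m\frac{t^{m-1}}{L(t)^m}\qquad(m\ge2,\ 0<s\le t).\tag{10}$$

Steps 1 to 4 establish the following bound on the cumulants $\kappa_r$ of $I$:

$$|\kappa_r|\le\sigma^2\Big(\frac{Cr(\nu+r)^{m-1}}{L(r)^m}\Big)^{r-2},\qquad r\ge3.\tag{11}$$

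**Step 1: chaos expansion over clusters.** By (2), $U$ is a functional of $\eta$ with moments of all orders. The chaos expansion (Last and Penrose, 2011) states that

$$I=\sum_{j\ge1}J_j(f_j),\qquad\sigma^2=\sum_{j\ge1}j!\int f_j^2\,dQ^j .$$

Here $J_j$ is the $j$-fold Wiener–Itô integral and $j!f_j(\xi_1,\dots,\xi_j)=\mathrm ED^j_{\xi_1,\dots,\xi_j}U$, where $D^j$ is the iterated difference obtained by adding the clusters $\xi_1,\dots,\xi_j$ to $\eta$.

By inclusion–exclusion, $D^jU$ is the sum of $\varphi$ over the $m$-tuples of the enlarged configuration that use a point of every $\xi_i$. In particular $f_j=0$ for $j>m$.

Let $G(u,\xi)=\sum_{v\in\xi}g(u,v)\le|\xi|$. By (2) with $\lambda=1/A$,

$$\log\mathrm Ee^{G(u,\mathbf X\cap W)/A}\le\frac1A\int G(u,\xi)e^{|\xi|/A}Q(d\xi)\le e^e .$$

Hence $\mathrm E\,G(u,\mathbf X\cap W)^q\le CA^q$ for $q\le m$.

Fix $i_0\le j$. In each tuple contributing to $D^jU$, select one coordinate from each $\xi_i$. Their positions can be chosen in at most $m^j$ ways. Apply (H) with the coordinate selected from $\xi_{i_0}$ in the role of $u_1$, which symmetry allows. Summing over the other coordinates and taking expectations gives

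$$|f_j(\xi_1,\dots,\xi_j)|\le C\Big(A+\sum_i|\xi_i|\Big)^{m-j}\sum_{u\in\xi_{i_0}}\prod_{i\ne i_0}G(u,\xi_i).\tag{12}$$

**Step 2: reweighting the cluster sizes.** Let $\lambda>0$ and $y=M(e^\lambda-1)$. We claim that

$$\int f_j^2\prod_{i=1}^je^{\lambda|\xi_i|}\,dQ^j\le\big(e^{1+y}(2+4y)^{2m}\big)^j\int f_j^2\,dQ^j.\tag{13}$$

This estimate is what keeps the exact variance in (11).

Fix a mother $c$ and all arguments of $f_j$ but one. The resulting function $f(\xi)$ is a sum of U-statistics of $\xi$, of orders $1,\dots,m$, with bounded kernels. Let $P(s)$ be the expectation of $f(\xi)^2$ under Poisson$(s\mu_c)$. By Mecke's formula, $P$ is a polynomial of degree at most $2m$. A change of measure gives

$$P(s)=e^{(1-s)\mu_c(W)}\,\mathrm E_{\mu_c}\big[f(\xi)^2s^{|\xi|}\big].$$

Thus $0\le P\le eP(1)$ on $[1-1/M,1]$.

By the extremal property of Chebyshev polynomials, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2x)^n$ at any $x\ge1$. After an affine change of variable, this gives $P(1+y/M)\le e(2+4y)^{2m}P(1)$. Since $1+y/M=e^\lambda$, we obtain

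$$\mathrm E_{\mu_c}\big[f^2e^{\lambda|\xi|}\big]\le e^{1+y}(2+4y)^{2m}\,\mathrm E_{\mu_c}f^2 .$$

Integrating over $c$ and treating each argument in turn proves (13).

**Step 3: reduction to rooted diagrams.** Consider an array with $r$ rows, of lengths $j_1,\dots,j_r\in\{1,\dots,m\}$. Call a partition $\pi$ of its entries a *diagram* if:

- no block contains two entries of the same row;
- the graph that joins two rows when they meet a common block is connected.

Attach a variable $\xi_B$ to each block $B$, and let $F_i$ be $f_{j_i}$ evaluated at the variables of row $i$. The diagram formula (Last et al., 2014, Theorem 3.1) gives

$$\kappa_r=\sum_{j_1,\dots,j_r}\sum_\pi\int\prod_{i=1}^rF_i\,dQ^{|\pi|},$$

where $\pi$ runs over the diagrams without singleton blocks. Its integrability hypothesis holds because $Q$ is finite and each $f_j$ belongs to every $L^p(Q^j)$, $p<\infty$ (see their Remark 3.2).

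For each $\pi$, choose two leaves $i',i''$ of a spanning tree of the graph of rows, and use $|F_{i'}F_{i''}|\le(F_{i'}^2+F_{i''}^2)/2$. In the term containing $F_{i'}^2$, delete row $i''$ and call row $i'$ the *root*. Treat the other term symmetrically.

The deletion leaves a diagram, possibly with singletons, and no block disappears. The deleted row can be reattached in at most $(mr)^m$ ways. Therefore

$$|\kappa_r|\le r^2m^r(mr)^m\max T,\qquad T=\sum_\pi\int F_{\rm root}^2\prod_{i\ne\rm root}|F_i|\,dQ^{|\pi|}.\tag{14}$$

Here the maximum is over arrays with a root and $r-2$ other rows, and the sum is over all diagrams on the array.

**Step 4: summing the diagrams.** Choose

$$y=\tfrac13\log(e+r/\nu),\qquad\lambda=\log(1+y/M),\qquad\theta=e\nu+r .$$

Then $L(r)/3\le\lambda\le y/M$, so $\lambda Ae^{\lambda+y}\le\nu ye^{2y}\le\theta$. By (2),

$$A\le\frac\theta\lambda,\qquad\sup_u\int G(u,\xi)e^{\lambda|\xi|}Q(d\xi)\le\frac\theta\lambda.\tag{15}$$

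Fix a diagram in $T$. Order its rows, starting with the root, so that each later row shares a variable with an earlier one. In a non-root row, call a variable *old* if it occurs in an earlier row, and *new* otherwise. Pick an old variable $\xi_*$. If the row has length $j$, then (12) bounds its factor by

$$C\Big(A+\sum_{\xi\text{ in the row}}|\xi|\Big)^{m-j}\Big(\prod_{\xi\text{ old}}|\xi|\Big)\,w,\qquad w=\frac1{|\xi_*|}\sum_{u\in\xi_*}\prod_{\xi\text{ new}}G(u,\xi).$$

To expand the power, add $m-j$ entries to the row. Each added entry either joins the block of a variable $\xi$ of the row, giving a factor $|\xi|$, or forms a singleton without a variable, giving a factor $A$.

Doing this in all non-root rows produces a partition $\hat\pi$ of an array with $N=m(r-2)$ non-root entries. This partition determines both $\pi$ and the term of the expansion. Let $q$ be the number of its blocks that do not meet the root. Every non-root row has an old variable, so

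$$q\le(m-1)(r-2).$$

If $B\in\hat\pi$ carries a variable, the total power of $|\xi_B|$ outside the factors $w$ is $|B|-1$. Indeed, each entry of $B$ contributes one factor, except the entry where the variable first occurs. We use

$$|\xi_B|^{|B|-1}\le(|B|-1)!\,\lambda^{1-|B|}e^{\lambda|\xi_B|}.$$

Now integrate the new variables, row by row in reverse order. When a row is reached, its new variables occur only in its own factor $w$ and in their exponential weights. By (15), each of them contributes at most $\theta/\lambda$, as does each singleton without a variable. The remaining integral over the root variables is at most $C^r\sigma^2$ by (13), since $y\le\log(e+r)$. Hence

$$T\le C^r\sigma^2\lambda^{-N}\sum_{\hat\pi}\theta^q\prod_{B\in\hat\pi}(|B|-1)!\,.$$

As $\theta\ge r$, we have $\theta^q\le(\theta/r)^{(m-1)(r-2)}r^q$.

To sum the weights $r^q\prod(|B|-1)!$, start from the root entries, which lie in distinct blocks. Insert the other entries one at a time, as in the Chinese restaurant construction (Pitman, 2006). Opening a block multiplies the weight by $r$, and joining a block multiplies it by the current size of that block. The sum of the weights is thus at most $(r+mr)^N$. It follows that

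$$T\le C^r\sigma^2\big(r\theta^{m-1}\lambda^{-m}\big)^{r-2}.$$

Together with (14) and $r\le3(r-2)$, this proves (11).

**Step 5: proof of (i).** For $m\ge2$ the Laplace transform of $I$ may be infinite. We truncate its series, a classical device of the method of cumulants (Saulis and Statulevičius, 1991).

Let $p=\lfloor12t\rfloor$. By (9) and (10), $(\nu+r)^{m-1}/L(r)^m\le CR(t)/t$ for $3\le r\le p$. Since $r^{r-2}\le e^{r-2}r!/2$, (11) gives

$$|\kappa_r|\le\frac{r!}2\sigma^2\beta^{r-2}\quad(2\le r\le p),\qquad\text{where now }\beta=CR(t)/t .$$

Let $h(z)=\sum_{n\le p,\ n\text{ even}}z^n/n!$, and take $x$ and $\lambda$ as in (6). Moments are polynomials with nonnegative coefficients in the cumulants, and $\kappa_1=0$. Therefore

$$\mathrm Eh(\lambda I)\le\exp\sum_{r=2}^p\frac{|\kappa_r|\lambda^r}{r!}\le\exp\frac{\sigma^2\lambda^2}{2(1-\beta\lambda)} .$$

For $z=\lambda x\le2t$, we have $h(z)\ge\cosh z-ze^z/(p+1)\ge e^z/3$. Markov's inequality and (6) yield

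$$\mathrm P(|I|\ge x)\le\frac{\mathrm Eh(\lambda I)}{h(\lambda x)}\le3e^{-t}.$$

**Step 6: a lower bound in one cube.** Let $Z$ be the number of points in a cube with mother intensity $n$. For $s>0$, put $y=\log(e+s/n)$ and $\lambda=\log(1+y/M)$. We claim that

$$\mathrm P\big(Z\ge s/(4\lambda)\big)\ge e^{-8s}\qquad\text{if }s\ge y.\tag{16}$$

Splitting a Poisson$(x)$ variable into $q$ independent parts shows that it is at least $q$ with probability at least $(1-e^{-x/q})^q\ge(1+q/x)^{-q}$.

First take $q=\lceil s/y\rceil\le2s/y$. There are at least $q$ mothers with probability at least $(1+2s/n)^{-2s/y}\ge e^{-4s}$. Given this event, $Z$ dominates a Poisson variable with mean $x=sM/y=s/(e^\lambda-1)\ge1$.

If $\lambda\le1$, then $x\ge s/(2\lambda)$. By the Paley–Zygmund inequality, this variable is at least $x/2$ with probability at least $1/8\ge e^{-4s}$.

If $\lambda>1$, take $q=\lceil s/\lambda\rceil\le2s/\lambda$. Then $1+q/x\le2e^\lambda-1\le e^{2\lambda}$, so the variable is at least $q$ with probability at least $e^{-4s}$. This proves (16).

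**Step 7: proof of (ii).** If $m=1$, then (H) puts no constraint involving $A$ (take $g=0$), and $Mt\le R(t)\le3Mt$. In that case we may therefore assume $\nu\ge t$.

Let $0<\varepsilon\le1/m$. Use the cube model with $m$ cubes and

$$n_1=\varepsilon\min(t,\nu),\qquad n_2=\dots=n_m=\nu/m .$$

Let $\varphi=1/m!$ when its arguments lie in distinct cubes, and $\varphi=0$ otherwise. Then (H) holds with $g=1$, and $U=Z_1\cdots Z_m$ is the product of the independent counts in the cubes.

We have $\operatorname{Var}Z_i\le2n_iM^2$ and $\mathrm EZ_i^2\le3\nu n_iM^2$. Hence

$$\sigma^2\le\sum_i\operatorname{Var}Z_i\prod_{j\ne i}\mathrm EZ_j^2\le Cn_1M^2A^{2m-2}.$$

Since also $\mathrm EU\le n_1MA^{m-1}$, we obtain

$$\mathrm EU+\sigma\sqrt{2t}\le C\sqrt\varepsilon\,R(t).\tag{17}$$

Put $s=t/(9m)$ and $\gamma=1+\log(1/\varepsilon)$. Once $t$ exceeds a threshold depending only on $m$ and $\varepsilon$, (16) applies in every cube. By (9), each of the events

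$$Z_1\ge\frac s{4\gamma L(\max(t,\nu))},\qquad Z_i\ge\frac s{4L(t)}\quad(i\ge2)$$

then has probability at least $e^{-8s}$. For $i\ge2$ and large $t$, the Paley–Zygmund inequality also gives $\mathrm P(Z_i\ge A/(2m))\ge1/(12m)\ge e^{-8s}$.

If $t\le\nu$, use this last bound for $i\ge2$, together with $L(\nu)\le2/M$ and $R(t)\le CMA^{m-1}t$. If $t>\nu$, use the displayed bounds, together with $R(t)\le C(t/L(t))^m$, which follows from (9) and (10). In both cases, independence gives

$$\mathrm P\Big(U\ge\frac{R(t)}{C\gamma}\Big)\ge e^{-8t/9}.$$

Since $\gamma\sqrt\varepsilon\to0$ as $\varepsilon\to0$, we can fix $\varepsilon=\varepsilon(m)$ so that the right side of (17) is at most half of this threshold. Finally, $e^{-8t/9}>3e^{-t}$ for $t\ge10$. $\square$

**Remark 4.** Suppose that $k$ is translation invariant and that $\ell$ and $\rho_{\mathbf C}$ are bounded, as for Thomas and Matérn cluster processes with bounded parameters. Suppose also that $\varphi$ is bounded and vanishes on tuples of diameter greater than $r_0$. Then (H) holds with $g(u,v)=\mathbf 1(\|u-v\|\le r_0)$ and with $A,M$ independent of $W$, however heavy the tails of $k$. For the pair counts behind the $K$-function, the threshold in (8) is therefore $\sigma\sqrt{2t}+O((t/\log\log t)^2)$ as $t\to\infty$, uniformly in $W$.

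## 4. Almost sure behaviour of $I_W^{(m)}(\mathbf X;\varphi)$

We now let the window grow.

**Proposition 5.** *Let $\mathbf X$ be an inhomogeneous NSPP with bounded intensity. Let $\varphi$ be symmetric and measurable, and assume that (H) holds with $\mathbb R^d$ in place of $W$. Let $(W_n)$ be any increasing sequence of bounded Borel sets with $|W_n|\to\infty$. Then, almost surely,*

$$I^{(m)}_{W_n}(\mathbf X;\varphi)=O\Big(\sqrt{|W_n|\log\log|W_n|}\Big).$$

*Proof.* Constants may now depend on $m,b,A,M$ and $\|\rho_{\mathbf X}\|_\infty$. Splitting $\varphi$ into its positive and negative parts, we assume $\varphi\ge0$.

Let $V\subset V'$ be bounded and put $\Delta=V'\setminus V$. The increment $I^{(m)}_{V'}-I^{(m)}_V$ is the innovation on $V'$ of $\varphi(1-\mathbf 1_{V^m})$, which satisfies (H). Let $U$ and $f_j\ge0$ be the corresponding sum and chaos kernels. We have

$$U\le mb\sum_{u\in\mathbf X\cap\Delta}G(u,\mathbf X\cap V')^{m-1}.$$

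Mecke's formula for $\eta$ and (2) thus give

$$\mathrm EU\le C\int|\xi\cap\Delta|\,(A+|\xi|)^{m-1}Q(d\xi)\le C|\Delta|.\tag{18}$$

A tuple meets at most $m$ clusters, so the multivariate Mecke formula gives $\int f_j\,dQ^j\le m^j\,\mathrm EU$. By (12), and (13) with $\lambda=1$, we have $\int f_j^3\,dQ^j\le C\int f_j^2\,dQ^j$. The Cauchy–Schwarz inequality $(\int f_j^2)^2\le\int f_j\int f_j^3$ then yields $\int f_j^2\,dQ^j\le C|\Delta|$. Hence $\operatorname{Var}U\le C|\Delta|$.

Intersecting $W_1$ and the sets $W_{n+1}\setminus W_n$ with growing balls, we construct increasing bounded sets $(V_s)_{s\ge0}$ with $|V_s|=s$ and $V_{|W_n|}=W_n$ up to null sets. Put $Y_s=I^{(m)}_{V_s}(\mathbf X;\varphi)$. For $s<s'$ and $t\ge1$, Theorem 3 gives

$$\mathrm P\Big(|Y_{s'}-Y_s|\ge C\big(\sqrt{(s'-s)t}+t^m\big)\Big)\le3e^{-t}.$$

We conclude by dyadic chaining. For $q\ge2$ and $0\le i\le q$, apply this bound with $t=i+2\log q$ to the $2^i$ dyadic subintervals of $[0,2^q]$ of length $2^{q-i}$. The total exceptional probability is at most $Cq^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $q$,

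$$\max_{s\in\mathbb N,\ s\le2^q}|Y_s|\le C\sum_{i=0}^q\Big(\sqrt{2^{q-i}(i+2\log q)}+q^m\Big)\le C\sqrt{2^q\log q}.$$

Since $\varphi\ge0$, (18) implies $Y_{\lfloor s\rfloor}-C\le Y_s\le Y_{\lceil s\rceil}+C$, and the result follows. $\square$

**Remark 6.** For $m=1$, the assumptions of Proposition 3 of Coeurjolly and Reynaud-Bouret (2019) imply ours, and their convexity and growth conditions on $(W_n)$ are no longer needed. The rate cannot be improved for any $m$. To see this, take infinitely many identical cubes, let $\varphi$ indicate that all its arguments lie in the same cube, and let $W_n$ be the union of the first $n$ cubes. The innovations then form a nondegenerate random walk, to which the Hartman–Wintner law of the iterated logarithm applies.
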